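# An All-or-Nothing Threshold for Whitened Estimation of the Functional Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loading curves of a functional dynamic factor model can be estimated by eigenfunctions of a lag-window covariance estimator with bandwidth $b$, whitened by $p$ empirical principal components. We ask how large $p$ may be for a sample of size $N$. With Gaussian noise, the answer requires no condition on the decay or spacing of the covariance eigenvalues. If $pb/N\to c$, a loading curve is estimated consistently in $L^2$ when its whitened eigenvalue is at least an explicit threshold $\alpha_*(c)$. Strictly above the threshold we obtain a central limit theorem, whose variance diverges at the threshold. Below the threshold, apart from finitely many values of $c$, the estimator converges in distribution to a normalized Gaussian random function, which we identify. We also determine the limits of the estimated eigenvalues and give a lower confidence bound for the number of factors that is valid in finite samples.

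**Some key words:** Functional dynamic factor model; Functional time series; Long-run covariance operator; Phase transition; Spectral truncation.

**Short title:** Threshold for Whitened Factor Estimation

## 1 Introduction

The serial dependence of a functional time series is often carried by a few scalar processes. The functional dynamic factor (FDF) model expresses this by writing each curve as a combination of $K$ fixed loading curves plus white noise. Since the noise does not enter the autocovariances at nonzero lags, these autocovariances can be used to estimate the loading space (Bathia, Yao and Ziegelmann, 2010).

Martínez-Hernández, Gonzalo and González-Farías (2020), hereafter MGG, proposed using the eigenfunctions of
$$\Lambda=(\Gamma-\Gamma_0)\Gamma_0^{-1},$$
where $\Gamma$ is the long-run covariance operator and $\Gamma_0$ is the covariance operator. They estimate $\Gamma$ with a Bartlett window of bandwidth $b$ and invert $\Gamma_0$ on $p$ empirical principal components. Their consistency statement lets $p\to\infty$ without relating $p$ to $b$ or $N$. Its proof is written for bounded $\Gamma_0^{-1}$, and the infinite-dimensional case is omitted. The usual treatment of that case restricts $p$ through the eigenvalues and eigenvalue gaps of $\Gamma_0$ (Bosq, 2000, Chapter 8). Limit theory for the unwhitened lag-window estimator is given by Berkes, Horváth and Rice (2016). Qiao, Wang, Yao and Zhang (2025) use the same truncated inverse for vector time series. They obtain rates for a fixed number of lags and factors of diverging strength.

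In this paper, we ask how many components can be inverted, and what the estimator converges to when there are too many. We show that the relevant quantity is $pb/N$ and we find its critical value. Up to and including that value, the loading space is estimated consistently. Beyond it, an estimated loading curve remains random in the limit. The ill-posedness of $\Gamma_0^{-1}$ plays no role, and the $p$ empirical components need not be consistent.

Our result is related to the transition for spiked covariance matrices (Baik, Ben Arous and Péché, 2005; Paul, 2007; Benaych-Georges and Nadakuditi, 2011), and we use the Schur complement method of that literature. Rosuel, Loubaton, Vallet and Mestre (2021) found such a transition for the eigenvalues of a smoothed spectral coherence matrix, with cross-sectionally uncorrelated noise. In spiked models of this kind, the sample eigenvector is inconsistent on both sides of the threshold, and its overlap with the truth changes continuously. For curves, we find that the transition separates consistency from inconsistency.

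Deciding between the two requires the overlap of an edge eigenvector at its exact order $p^{-1/2}$. The delocalization bounds of Ding and Yang (2021) and Ding and Ji (2023) hold up to small powers of the dimension, which is not enough for this purpose. The closest result is the limit law of Bloemendal, Knowles, Yau and Yin (2016, Theorem 2.20) for independent observations whose covariance is a finite-rank perturbation of the identity. We prove an analogue for a lag-window matrix compressed to the span of the empirical scores. Our proof uses one integration by parts on the orthogonal group in place of local laws and level repulsion, so $p$ may grow arbitrarily slowly.

Section 2 fixes notation. Section 3 describes the model, the estimator and the threshold. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal H=L^2[0,1]$, and write $(u\otimes v)(z)=\langle u,z\rangle v$. For a centered stationary series $\{X_n\}$ in $\mathcal H$, let $\Gamma_h=\mathbb E(X_0\otimes X_h)$ and $\Gamma=\sum_{h\in\mathbb Z}\Gamma_h$. The eigenpairs of $\Gamma_0$ are $(\lambda_j,v_j)$, in decreasing order, and
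$$\Gamma_{0,m}^{-1}=\sum_{j\le m}\lambda_j^{-1}v_j\otimes v_j .$$
The same objects for $\widehat\Gamma_0=N^{-1}\sum_{n=1}^N X_n\otimes X_n$ carry hats. We define $\Lambda z=\lim_m(\Gamma-\Gamma_0)\Gamma_{0,m}^{-1}z$ whenever the limit exists.

For a symmetric matrix $D$ and a subspace $\mathcal V$ with orthogonal projector $P_{\mathcal V}$, the *compression* $D|_{\mathcal V}$ is $P_{\mathcal V}DP_{\mathcal V}$ acting on $\mathcal V$. A random subspace or orthonormal frame is *uniform* if its law is rotation invariant. We write $\|\cdot\|_F$ for the Frobenius norm and $\Rightarrow$ for convergence in distribution. Other limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## 3 Methodology

### 3.1 *Model setting*

We observe
$$X_n=\sum_{k=1}^K\beta_{n,k}F_k+\varepsilon_n,\qquad n=1,\dots,N, \tag{1}$$
where $F_1,\dots,F_K$ are orthonormal. Let $\mathcal H_F$ be their span and $\Pi$ the projector onto $\mathcal H_F$.

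**Assumption 1.** The $\varepsilon_n$ are i.i.d. centered Gaussian elements of $\mathcal H$ with injective covariance operator, and they are independent of $\{\beta_n\}$.

**Assumption 2.** The factor vector satisfies $\beta_n=\sum_{j\ge0}\Psi_j\xi_{n-j}$, where $\sum_j\|\Psi_j\|<\infty$ and the $\xi_n$ are i.i.d. centered vectors with finite fourth moments. The matrix $\mathrm{Var}(\beta_n)$ is nonsingular.

It is convenient to move part of the noise into the factors.

**Proposition 3.1.** *Under Assumptions 1 and 2,*
$$X_n=fy_n+\eta_n, \tag{2}$$
*where the columns $f_1,\dots,f_K$ of $f:\mathbb R^K\to\mathcal H$ form a basis of $\mathcal H_F$ and the following hold.*

*(a) The $\eta_n$ are i.i.d. $N(0,\Gamma_\eta)$ with $\Gamma_\eta=\Gamma_0-ff^*$. They are independent of $\{y_n\}$, and $(I-\Pi)\eta_n=(I-\Pi)\varepsilon_n$.*

*(b) The process $y_n$ is the mean-square limit of $f^*\Gamma_{0,m}^{-1}X_n$. It satisfies Assumption 2, has variance $I$, and has long-run variance $\Theta=I+A$, with $A=\mathrm{diag}(\alpha_1,\dots,\alpha_K)$.*

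*(c) $\Lambda f_k=\alpha_kf_k$ for each $k$.*

Proof: See Appendix.

The estimation targets are thus $\zeta_k=f_k/\|f_k\|$.

### 3.2 *The estimator in the time domain*

Define $\mathbf X:\mathcal H\to\mathbb R^N$ by $(\mathbf Xz)_n=\langle X_n,z\rangle$. For an integer $b\geq2$, let $T$ be the $N\times N$ matrix with $T_{ij}=(1-|i-j|/b)_+$, and put $W=T-I$. The estimator of MGG is
$$\widehat\Lambda=N^{-1}\mathbf X^*W\mathbf X\,\widehat\Gamma_{0,p}^{-1}.$$

Let $\mathcal S\subset\mathbb R^N$ be the span of the score vectors $\mathbf X\widehat v_1,\dots,\mathbf X\widehat v_p$, with projector $P$. Let $\widehat\alpha_1\ge\dots\ge\widehat\alpha_p$ and $s_1,\dots,s_p$ be the eigenvalues and unit eigenvectors of $W|_{\mathcal S}$. The nonzero eigenvalues of $\widehat\Lambda$ are the nonzero $\widehat\alpha_k$, with eigenfunctions (see Appendix)
$$\widehat\zeta_k=\mathbf X^*Ws_k/\|\mathbf X^*Ws_k\|. \tag{3}$$
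We select $s_k$ by a rule that depends only on $\mathcal S$, and fix its sign by an independent fair coin. For known $K$, let $\widehat\Pi$ be the projector onto $\mathrm{span}\{\widehat\zeta_1,\dots,\widehat\zeta_K\}$.

*Remark 1.* If $p=N$, then $\mathcal S=\mathbb R^N$ and the $\widehat\alpha_k$ do not depend on the data. Some restriction on $p$ is therefore necessary.

### 3.3 *The threshold*

Let $\phi(u)=\{\sin(\pi u)/(\pi u)\}^2$ be the Fourier transform of the Bartlett window. For $0<t<1$, put
$$m_i(t)=\int_{\mathbb R}\left\{\frac{t\phi(u)}{1-t\phi(u)}\right\}^i\mathrm du,\qquad i=1,2.$$
Both functions increase from $0$ to $\infty$. For $0<c<\infty$, define $t_*$ and $\alpha_*=\alpha_*(c)$ by
$$m_2(t_*)=c,\qquad \alpha_*=c/m_1(t_*). \tag{4}$$
Set $\alpha_*(0)=0$ and $\alpha_*(\infty)=\infty$. The function $\alpha_*$ is continuous and strictly increasing. It behaves as $(2c/3)^{1/2}$ for small $c$ and as $(c^2/6)^{1/3}$ for large $c$ (see Appendix).

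Let $K_*=\#\{k:\alpha_k>\alpha_*\}$. For $0<c<\infty$ and $k\le K_*$, define $t_k\in(0,t_*)$ by $m_1(t_k)=c/\alpha_k$. For $k>K_*$, put $t_k=t_*$.

### 3.4 *The number of factors*

Following Lam and Yao (2012), MGG estimate $K$ by
$$\widehat K=\arg\min_{1\le i\le k_0}\widehat\alpha_{i+1}/\widehat\alpha_i,$$
and leave its theory open. The time-domain form also suggests the following procedure, whose critical values depend only on $(N,p,b)$ and the level.

**Algorithm 1** (lower confidence bound for $K$).

1. Fix $\vartheta\in(0,1)$ and compute the eigenvalues $\omega_1\ge\dots\ge\omega_N$ of $W$.
2. For $0\le k<p$, let $l_k$ be the $(1-\vartheta)$-quantile of $\lambda_{\max}\{U^\top\mathrm{diag}(\omega_1,\dots,\omega_{N-k})U\}$, where $U$ is a uniform $(N-k)\times(p-k)$ orthonormal frame.
3. Let $\widetilde K$ be the smallest $k$ with $\widehat\alpha_{k+1}\le l_k$, or $p$ if there is none.

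## 4 Estimation properties

**Assumption 3.** $\alpha_1>\dots>\alpha_K>0$.

**Assumption 4.** The deterministic sequences $p$ and $b$ tend to infinity, both are $o(N)$, and $pb/N\to c\in[0,\infty]$.

Positivity in Assumption 3 corresponds to the rule of retaining the largest eigenvalues.

**Theorem 4.1.** *Let Assumptions 1–4 hold.*

*(i) If $\alpha_k>\alpha_*$, then $\min_\pm\|\widehat\zeta_k\pm\zeta_k\|\to0$ and*
$$\sqrt{N/b}\,(I-\Pi)\widehat\zeta_k\Rightarrow\frac{\sigma_k}{\|f_k\|}(I-\Pi)\varepsilon_0\quad\text{in }\mathcal H,$$
*where*
$$\sigma_k^2=\frac{(1+\alpha_k)\,m_2(t_k)}{c\{c-m_2(t_k)\}}\ \text{ if }c>0,\qquad \sigma_k^2=\frac{2(1+\alpha_k)}{3\alpha_k^2}\ \text{ if }c=0.$$

*(ii) If $\alpha_k=\alpha_*$, then $\min_\pm\|\widehat\zeta_k\pm\zeta_k\|\to0$.*

*(iii) If $c>0$ and no $\alpha_j$ equals $\alpha_*$, then for every fixed $k>K_*$,*
$$\widehat\zeta_k\Rightarrow\frac{Z}{\|Z\|},\qquad Z=\eta_0+\sum_{j=1}^K\frac{\sqrt{1+\alpha_j}}{1-\alpha_j/\alpha_*}\,\gamma_jf_j,$$
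*where the $\gamma_j$ are i.i.d. standard normal and independent of $\eta_0$. For $c=\infty$, $Z\sim N(0,\Gamma)$.*

Proof: See Appendix.

**Corollary 4.2.** *Let Assumptions 1–4 hold, and let $c_*$ solve $\alpha_*(c_*)=\alpha_K$. If $c\le c_*$, then $\|\widehat\Pi-\Pi\|\to0$. If $c>c_*$ and $\alpha_*(c)\notin\{\alpha_1,\dots,\alpha_{K-1}\}$, then $\|\widehat\Pi-\Pi\|$ is bounded away from zero in probability.*

*Remark 2.* In case (i), the proof shows that the squared correlation between $s_k$ and the trajectory $\{y_{n,k}\}$ tends to $1/(1+c\sigma_k^2)$. This limit decreases continuously to zero at the threshold, as in spiked covariance models. The rest of $s_k$ is spread evenly over about $p$ components whose variances are summable. It therefore contributes only a term of order $p^{-1/2}$ to the curve, and any correlation of larger order gives consistency.

**Proposition 4.3.** *Let Assumptions 1–4 hold and let $k$ be fixed.*

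*(a) If $c=0$, then $\widehat\alpha_k\to\alpha_k$ for $k\le K$. For $k>K$, the ratio $\widehat\alpha_k/(pb/N)^{1/2}$ is bounded away from zero and infinity in probability.*

*(b) If $0<c<\infty$, then $\widehat\alpha_k\to\{c+m_1(t_k)\}/t_k-1$. This limit exceeds $\alpha_k$ for $k\le K_*$, and exceeds $\alpha_*$ otherwise.*

*(c) If $c=\infty$, then $\widehat\alpha_k/(pb/N)\to1$.*

Proof: See Appendix.

When $c>0$, $\widehat\alpha_{K+1}$ stays away from zero, so $\widehat\Lambda$ cannot converge in norm to an operator of rank $K$. Thus Proposition 4.1 of MGG requires $pb/N\to0$ in this setting. The eigenfunctions nevertheless remain consistent for $0<c\le c_*$.

**Corollary 4.4.** *Let Assumptions 1–4 hold and fix $k_0\ge K$. If $c=0$, then $\widehat K=K$ w.h.p. If $c>0$ and $K_*\ge1$, then $\widehat K\le K_*$ w.h.p.*

**Proposition 4.5.** *Under Assumption 1 alone, $\mathbb P(\widetilde K\le K)\ge1-\vartheta$ for all $b$ and all $K<p\le N$. Under Assumptions 1–4, $\widetilde K\ge K_*$ w.h.p.*

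Proof: See Appendix.

The first assertion allows arbitrary factor processes, including $I(1)$ processes. Its proof adapts the interlacing argument used for principal components by Johnstone (2001).

**Example 4.6.** Let $K=1$ and let the factor be AR(1) with coefficient $a>0$. The proof of Proposition 3.1 gives $\alpha_1=2Ra/(1-a)$, where $R\le1$ is the proportion of the variance of $\beta_n$ explained linearly by $X_n$. Taking $t_*=1/2$ in (4) gives $c\approx0.516$ and $\alpha_*\approx0.653$. Hence, for $c\geq0.52$ and $a\le0.24$, the estimator is inconsistent however small the noise is.

## 5 Discussion

The truncation level and the bandwidth have to be chosen together. With the usual Bartlett order $b\asymp N^{1/3}$, any diverging $p=o(N^{2/3})$ gives the same limit law, whatever the decay of the covariance eigenvalues. At order $N^{2/3}$, the eigenvalues become biased and the asymptotic variance changes, until consistency is lost beyond $c_*$. The threshold belongs to the estimator and is not an information bound for model (1).

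The proofs use Gaussian noise, through rotation invariance in time, although the factors need not be Gaussian. We have not treated negative or repeated $\alpha_k$, data-driven $p$ and $b$, or the $K-1$ values of $c$ excluded in Corollary 4.2. Differencing destroys the rotation invariance, so the estimator that MGG use for $I(1)$ factors needs a different argument.

## Appendix A. Proofs

Put $d=p-K$ and $\ell=db/N$, so that $\ell\to c$. Let $Y$ be the $N\times K$ matrix with rows $y_n^\top$, and let $Y^\perp$ be the orthogonal complement of its columns. Then (2) reads $\mathbf X=Yf^*+\mathbf E$. The $e_k$ are coordinate vectors, and $C$ denotes a constant.

**Proof of Proposition 3.1:** Standardize the factors, so that $X_n=F\beta_n+\varepsilon_n$ with $\mathrm{Var}(\beta_n)=I$ and $F:\mathbb R^K\to\mathcal H$ injective. The best linear predictor of $\beta_n$ from the first $m$ scores of $X_n$ is $F^*\Gamma_{0,m}^{-1}X_n$. Its variance $R_m=F^*\Gamma_{0,m}^{-1}F\le I$ increases to a limit $R\ge F^*F/\lambda_1>0$. The predictors converge in mean square to $R\beta_n+\epsilon'_n$, where $\epsilon'_n$ is a mean-square limit of linear functions of $\varepsilon_n$. Put
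$$y_n=R^{-1/2}(R\beta_n+\epsilon'_n),\qquad f=FR^{-1/2},\qquad \eta_n=\varepsilon_n-FR^{-1}\epsilon'_n .$$
Then (2) holds and $\mathrm{Var}(y_n)=I$.

The cross-covariance of $X_n$ and $y_n$ is $\lim_m\Gamma_0\Gamma_{0,m}^{-1}f=f$. So $\eta_n$ is uncorrelated with $y_n$ and has covariance $\Gamma_0-ff^*$. The pairs $(\eta_n,\epsilon'_n)$ are i.i.d. Gaussian and independent of $\{\beta_n\}$. It follows that $\eta_n$ is uncorrelated with $\epsilon'_n$, and hence that the three sequences are independent.

If $\Omega$ is the long-run variance of $\beta_n$, that of $y_n$ is $I+A$ with $A=R^{1/2}(\Omega-I)R^{1/2}$. A rotation of $\mathbb R^K$ makes $A$ diagonal. Finally, $\Gamma-\Gamma_0=fAf^*$ and $f^*\Gamma_{0,m}^{-1}f\to I$ give (c). $\square$

**Derivation of equation (3):** Condition on the factors and on all Karhunen–Loève coordinates of the noise except the first $N$. Then $\mathbf X\mathbf X^*=BB^\top+B_0$, where $B_0$ is fixed and the $N\times N$ matrix $B$ has a density. The determinant and discriminant of $\mathbf X\mathbf X^*$ are nonzero polynomials in $B$. So, almost surely, $\mathbf X^*$ is injective and $\mathcal S$ is well defined.

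The singular value decomposition gives $N^{-1}\mathbf X\widehat\Gamma_{0,p}^{-1}\mathbf X^*=P$, whence $\widehat\Lambda\mathbf X^*=\mathbf X^*WP$. The range of $\widehat\Lambda$ lies in that of $\mathbf X^*$. Its nonzero eigenvalues are therefore those of $WP$, and $WP(Ws_k)=\widehat\alpha_kWs_k$. $\square$

**Properties of the threshold:** We have $\alpha_*=m_2(t_*)/m_1(t_*)$. Define $m_3$ like $m_1$ and $m_2$. Then $tm_i'=i(m_i+m_{i+1})$, so by the Cauchy–Schwarz inequality
$$t(m_2'm_1-m_2m_1')=m_1m_2+2m_1m_3-m_2^2>0 .$$
As $t\to0$, $m_1\sim t$ and $m_2\sim2t^2/3$. As $t\to1$, the expansion $\phi(u)=1-\pi^2u^2/3+O(u^4)$ gives $m_1\sim\sqrt3(1-t)^{-1/2}$ and $m_2\sim(\sqrt3/2)(1-t)^{-3/2}$. The stated properties follow. $\square$

### A.1 *Reduction to a uniform subspace*

For $w\in\mathbb R^N$, let $\nabla w$ be the first difference of $w$ extended by zeros. Let $\iota_m$ be the indicator vector of $(m-b,m]\cap\{1,\dots,N\}$. Then $T=b^{-1}\sum_{m=1}^{N+b-1}\iota_m\iota_m^\top$, and
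$$0\le T\le bI,\qquad \mathrm{tr}\,T=N,\qquad \|\nabla Tw\|^2\le6\,w^\top Tw. \tag{5}$$
For the last bound, the interior differences are $b^{-1}(\iota_{n+b-1}-\iota_{n-1})^\top w$, and their squares sum to at most $4b^{-1}w^\top Tw$. Each of the two end terms contributes at most $w^\top Tw$, because $T_{nn}=1$.

Let $\Xi$ be an independent $N\times K$ standard Gaussian matrix. Put $\widetilde Y=(Y,\Xi)$ and $\widetilde\Theta=\mathrm{diag}(\Theta,I)$.

**Lemma A.1.** *For deterministic $w\in\mathbb R^N$ and $D\in\mathbb R^{N\times N}$, the following hold.*

*(a) $\mathbb E\|\widetilde Y^\top w\|^2\le C\|w\|^2$, and each entry of $\widetilde Y^\top D\widetilde Y$ has variance at most $C\|D\|_F^2$.*

*(b) For each $\delta>0$, $\|\mathrm{Var}(\widetilde Y^\top w)-\|w\|^2\widetilde\Theta\|\le\delta\|w\|^2+C_\delta\|\nabla w\|^2$.*

*(c) If $\|\nabla w\|/\|w\|\to0$, then $\widetilde Y^\top w/\|w\|\Rightarrow N(0,\widetilde\Theta)$.*

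*(d) $\widetilde Y^\top\widetilde Y/N\to I$, $\widetilde Y^\top T\widetilde Y/N\to\widetilde\Theta$ and $Y^\top W^2Y/(Nb)\to\frac23\Theta$.*

**Proof:** The rows of $\widetilde Y$ form a linear process with summable coefficients. The map from innovations to observations is bounded on square-summable sequences, which reduces (a) to the i.i.d. case. Part (b) follows from summability of the autocovariances and
$$0\le\|w\|^2-\sum_nw_nw_{n+h}\le\min\{2\|w\|^2,\ h^2\|\nabla w\|^2/2\}.$$
For (c), write $\widetilde Y^\top w$ as a weighted sum of innovations. The weights are $O(\|w\|_\infty)$ and $\|w\|_\infty^2\le2\|w\|\|\nabla w\|$, so Lindeberg's theorem applies.

In (d), the variances vanish by (a) and (5). The means of the forms in $T$ and $T^2$ follow by applying (b) to the vectors $\iota_m$ and $Te_n$. Here $\|\nabla\iota_m\|^2=2$, $\|\nabla Te_n\|^2\le6$ and $\|T\|_F^2\sim2Nb/3$. Replacing $TY$ by $WY$ is harmless because $\|Y\|^2=o_{\mathbb P}(Nb)$. $\square$

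Let $\mathbb O_Y$ be the group of orthogonal matrices $O$ with $OY=Y$. By Proposition 3.1(a), given $Y$, the law of $\mathbf X$ is invariant under $\mathbf X\mapsto O\mathbf X$ for $O\in\mathbb O_Y$. This map leaves $\widehat\Gamma_0$ unchanged and sends $\mathcal S$ to $O\mathcal S$. Define
$$\mathcal S_0=\mathcal S\cap Y^\perp,\qquad \mathcal S_1=\mathcal S^\perp\cap Y^\perp,\qquad \mathcal S^+=\mathcal S+\mathrm{span}(Y),$$
with projectors $P_0$, $P_1$ and $P^+=I-P_1$.

**Lemma A.2.** *We have $\|(I-P)Y\|^2/N\to0$. If $w$ is a function of $(Y,\mathcal S)$ and an independent sign, then*
$$\frac{\mathbf X^*w}{\sqrt N}=f\{I+o_{\mathbb P}(1)\}\frac{Y^\top Pw}{\sqrt N}+\frac{\|P_0w\|}{\sqrt d}\,\eta_{(N)}+o_{\mathbb P}\!\left(\frac{\|P^+w\|}{\sqrt p}+\frac{\|w\|}{\sqrt N}\right), \tag{6}$$
*where the conditional law of $\eta_{(N)}$ given $(Y,\mathcal S,w)$ converges weakly, in probability, to $N(0,\Gamma_\eta)$.*

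**Proof:** By the ergodic theorem in the space of trace-class operators, $\widehat\Gamma_0\to\Gamma_0$ in trace norm. Hence $\sum_j|\widehat\lambda_j-\lambda_j|\to0$, and
$$\sum_{j>p/2}\widehat\lambda_j\to0,\qquad N^{-1}\|(I-P)\mathbf X\|^2=\widehat\lambda_{p+1}=o_{\mathbb P}(1/p). \tag{7}$$
For fixed $m$, (7) gives $\|(I-P)\mathbf X\Gamma_{0,m}^{-1}f\|^2/N\to0$. Also, $\mathbb E\|Y-\mathbf X\Gamma_{0,m}^{-1}f\|_F^2/N$ does not depend on $N$ and vanishes as $m\to\infty$. This proves the first claim, and it follows that $Y^\top PY/N\to I$.

Since $\mathbf E^*Y/N=O_{\mathbb P}(N^{-1/2})$, (7) also gives
$$\mathbf X^*PY/N=f\,Y^\top Y/N+o_{\mathbb P}(p^{-1/2}). \tag{8}$$
W.h.p., $\dim\mathcal S_0=d$ and $P-P_0=PY(Y^\top PY)^{-1}Y^\top P$. Therefore $\mathbf X^*P_0\mathbf X/N\to\Gamma_0-ff^*=\Gamma_\eta$ in trace norm.

Now split
$$w=(P-P_0)w+(P^+-P)w+P_0w+P_1w .$$
By (8), the first part gives the first term of (6), up to the stated remainder. The second part is absorbed in the remainder by (7).

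For the last two parts, condition on $Y$, $\mathcal S$, $w$ and the $\mathbb O_Y$-orbit of $\mathbf X$. This fixes $\mathbf X^*P_i\mathbf X$, and the law of $\mathbf X$ remains invariant under rotations of $\mathcal S_i$, $i=0,1$. So $\mathbf X^*P_iw$ has the conditional law of $\|P_iw\|\,\mathbf X^*P_iz/\|P_iz\|$, with $z$ an independent standard Gaussian vector.

For $i=0$, we have $\|P_0z\|^2/d\to1$, and trace-norm convergence of covariances implies weak convergence of centered Gaussian laws. This gives the second term of (6). For $i=1$, the conditional mean of $\|\mathbf X^*P_1w\|^2/N$ is at most
$$\|w\|^2\sum_{j>p}\widehat\lambda_j\big/(N-p-K)=o_{\mathbb P}(\|w\|^2/N).\qquad\square$$

**Lemma A.3.** *The pair $(Y,\mathcal S)$ can be realized as follows. Let $\mathcal G$ be a uniform $d$-dimensional subspace of $\mathbb R^N$, independent of $\widetilde Y$, and put $J=N^{-1/2}(I-P_{\mathcal G})\widetilde Y$. Then $J^\top J\to I$, and w.h.p.*
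$$\mathcal S=\mathcal G\oplus\mathrm{span}(V),\qquad V=JC_N,\qquad V^\top V=I_K,$$
*where $C_N\to(I_K,0)^\top$.*

**Proof:** Put $\Upsilon=Y^\top(I-P)Y/N$, so that $\Upsilon\to0$. If two $p$-dimensional subspaces give the same $\Upsilon$, the projections of $Y$ onto them have equal Gram matrices, and so do the projections onto their complements. An element of $\mathbb O_Y$ thus maps one subspace to the other. Hence, given $(Y,\Upsilon)$, the law of $\mathcal S$ is the unique $\mathbb O_Y$-invariant law on the subspaces with that value of $\Upsilon$.

Draw $(\mathcal G,\Xi)$ independently of $(Y,\Upsilon)$. Since $\mathbb E\|P_{\mathcal G}\widetilde Y\|_F^2=O(d)$, we have $J^\top J\to I$. Gram–Schmidt applied to $J$ gives orthonormal blocks $(Q_1,Q_2)$, where the first $K$ columns of $J$ equal $Q_1L$ and $L\to I$. Put $D=L^{-\top}\Upsilon L^{-1}\to0$. On the event that $J$ has full rank and $D\le I$, define
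$$V=Q_1(I-D)^{1/2}+Q_2D^{1/2}.$$
The subspace $\mathcal G\oplus\mathrm{span}(V)$ gives the value $L^\top DL=\Upsilon$. The construction is $\mathbb O_Y$-equivariant and the event is invariant, so this subspace has the required conditional law. Off the event, draw $\mathcal S$ directly from that law. $\square$

### A.2 *The edge of the noise spectrum*

In this subsection $c>0$. Put $T_b=T/b$ and $\bar T=T/\ell=(N/d)T_b$. Let $\mu_1\ge\dots\ge\mu_d$ and $u_1,\dots,u_d$ be the eigenvalues and unit eigenvectors of $\bar T|_{\mathcal G}$. Define
$$r_j=\bar Tu_j-\mu_ju_j\in\mathcal G^\perp,\qquad \rho_j=(d/N)\|r_j\|^2\le\mu_j .$$
Let $x(t)=\{1+m_1(t)/c\}/t$. For $c=\infty$, take $x(t)=1/t$ and $t_*=1$. Since $x'(t)=-t^{-2}\{1-m_2(t)/c\}$, the function $x$ decreases on $(0,t_*]$ to $x_*=x(t_*)$. Let $g$ be its inverse on $[x_*,\infty)$, and put
$$H(x)=x-1/c-1/g(x).$$

**Lemma A.4.** *For fixed $k$ and fixed $x>x_*$,*
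$$\mu_k\to x_*,\qquad \frac1d\sum_j\frac1{x-\mu_j}\to g(x),\qquad \frac1d\sum_j\frac{\rho_j}{x-\mu_j}\to H(x). \tag{9}$$
*Moreover, $d(\mu_k-\mu_{k+1})\to\infty$ and*
$$\rho_k\to t_*^{-2},\qquad \frac1d\sum_{j>k}\frac1{\mu_k-\mu_j}\to t_*,\qquad \frac1d\sum_{j>k}\frac{\rho_j}{\mu_k-\mu_j}\to H(x_*). \tag{10}$$

**Proof:** Realize $\mathcal G$ as the span of an $N\times d$ standard Gaussian matrix $G$, with orthonormal frame $U=G(G^\top G)^{-1/2}$. Since $d=o(N)$, we have $\|G^\top G/N-I\|\to0$.

Up to a boundary term $O(b/N)$, $(b/N)\,\mathrm{tr}\,T_b^n$ is a Riemann sum for the $n$-fold convolution of the Bartlett window at zero, which equals $\int\phi^n$. By the method of moments,
$$(b/N)\,\mathrm{tr}\{T_b\psi(T_b)\}\to\int\phi\,\psi(\phi) \tag{11}$$
for every bounded $\psi$ on $[0,1]$ with finitely many discontinuities.

*Step 1: upper bounds.* Let $0\le D\le I$, and fix $t>0$ with $t\|D\|<1$. Let $a\in\mathbb R^d$ and $w\in\mathbb R^N$ range over unit vectors, and let $z,z'$ be independent standard Gaussian vectors. As in Gordon (1985), the increments of $\langle D^{1/2}w,Ga\rangle$ are dominated in mean square by those of
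$$\|D^{1/2}w\|\langle z,a\rangle+\langle z',D^{1/2}w\rangle .$$
Since $t\,w^\top Dw+w^\top(I-tD)w=1$, the Cauchy–Schwarz inequality bounds this expression by $\{\|z\|^2/t+z'^\top D(I-tD)^{-1}z'\}^{1/2}$. The Sudakov–Fernique inequality gives
$$\mathbb E\|D^{1/2}G\|\le\{d/t+\mathrm{tr}\,D(I-tD)^{-1}\}^{1/2}.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\|D^{1/2}G\|\le1$. Hence
$$\frac Nd\lambda_{\max}(U^\top DU)\le\Big\{\frac1t+\frac1d\mathrm{tr}\,D(I-tD)^{-1}\Big\}\{1+o_{\mathbb P}(1)\}. \tag{12}$$
The same bound holds in expectation by Jensen's inequality, because $\mathbb E(G\mid U)=\{1+o(1)\}\sqrt N\,U$.

Take $D=T_b-\epsilon T_b^2$ with $0\le\epsilon\le1/2$. Use (11) and $t=t_*$ if $c<\infty$, and let $t\uparrow1/(1-\epsilon)$ if $c=\infty$. Since $m_2(t_*)=c$ in the first case, both cases give
$$\frac Nd\lambda_{\max}\{U^\top(T_b-\epsilon T_b^2)U\}\le x_*-\epsilon t_*^{-2}+C\epsilon^2+o_{\mathbb P}(1). \tag{13}$$
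With $\epsilon=0$, we get $\mu_1\le x_*+o_{\mathbb P}(1)$ and $\limsup\mathbb E\mu_1\le x_*$.

*Step 2: proof of (9).* Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $T_b$. Up to factors $1+o_{\mathbb P}(1)$, uniformly in $j$, the $\mu_j$ are the eigenvalues of $d^{-1}\sum_i\tau_iz_iz_i^\top$, with i.i.d. standard Gaussian $z_i\in\mathbb R^d$.

We use the theorem of Marchenko and Pastur (1967). If $d^{-1}\sum_i\delta_{\tau_i}$ converges to a finite measure $\sigma$ on $[0,1]$, the spectral distribution of such a matrix converges to a law $\nu$. For large $x$, the transform $g_\nu(x)=\int(x-\mu)^{-1}\nu(\mathrm d\mu)$ satisfies
$$x=1/g_\nu+\int\tau(1-\tau g_\nu)^{-1}\sigma(\mathrm d\tau).$$

Let $c<\infty$, and apply this theorem to the terms with $\tau_i>\delta$, using (11). The other terms form a nonnegative matrix whose normalized trace tends to $c^{-1}\int_{\phi\le\delta}\phi$. Letting $\delta\downarrow0$, the distribution of the $\mu_j$ converges to a law $\nu$ with $g_\nu=g$ for large $x$. By Step 1, $\nu$ is supported in $[0,x_*]$, so $g_\nu=g$ on $(x_*,\infty)$ by analyticity. Since $x'(t_*)=0$, $g'$ is unbounded at $x_*$. Thus $x_*$ lies in the support of $\nu$, and $\mu_k\to x_*$.

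Let $c=\infty$. Then $\mathbb E\,d^{-1}\sum_j\mu_j=1/\ell\to0$, which gives the second limit in (9). By (11), $\tau_k\to1$. Retaining only the terms $i\le k$ shows that $\mu_k\ge1-o_{\mathbb P}(1)$.

For the third limit, let $u_0$ be a uniform unit vector in $\mathcal G^\perp$, and put $\mathcal G'=\mathcal G\oplus\mathbb Ru_0$. Then $\mathcal G'$ is uniform and, given $\mathcal G'$, $u_0$ is uniform in it. Applying the second limit to $\mathcal G'$ and taking a Schur complement,
$$\Big\{x-u_0^\top\bar Tu_0-\sum_j\frac{(u_0^\top r_j)^2}{x-\mu_j}\Big\}^{-1}=u_0^\top(x-\bar T|_{\mathcal G'})^{-1}u_0\to g(x).$$
Here and below we use that a quadratic form with matrix $D$ in a uniform unit vector of $\mathbb R^n$ has mean $\mathrm{tr}D/n$ and variance at most $2\|D\|_F^2/n^2$. We have $\|\bar T\|_F^2/N^2\le1/(d\ell)$, so $u_0^\top\bar Tu_0\to1/c$. Next, put
$$D_x=\frac1N\sum_j\frac{r_jr_j^\top}{x-\mu_j}.$$
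This matrix has rank at most $d$, and $\|\sum_jr_jr_j^\top\|\le\|\bar T\|\mu_1\le N\mu_1/d$. Therefore
$$\|D_x\|_F^2=O_{\mathbb P}(1/d),\qquad \mathrm{tr}\,D_x=\frac1d\sum_j\frac{\rho_j}{x-\mu_j}. \tag{14}$$
The sum in the Schur complement is thus $\mathrm{tr}\,D_x+o_{\mathbb P}(1)$, and (9) follows.

*Step 3: lower bounds.* By (9), $\rho_i=(N/d)u_i^\top T_b^2u_i-o_{\mathbb P}(1)$ for fixed $i$. Evaluate the quadratic form in (13) at $u_i$ and let $\epsilon\downarrow0$. This gives $\rho_i\ge t_*^{-2}-o_{\mathbb P}(1)$.

For $i\le k<j$ and fixed $x>x_*$, we have $0\le\mu_i-\mu_j\le x-\mu_j$ w.h.p. Letting $x\downarrow x_*$ in (9) gives
$$\frac1d\sum_{j>k}\frac1{\mu_i-\mu_j}\ge t_*-o_{\mathbb P}(1),\qquad \frac1d\sum_{j>k}\frac{\rho_j}{\mu_i-\mu_j}\ge H(x_*)-o_{\mathbb P}(1). \tag{15}$$
Since $t_*^{-1}+H(x_*)=x_*-1/c$, these bounds imply
$$\Sigma_k:=\frac1d\sum_{i\le k<j}\frac{\rho_i+\rho_j}{\mu_i-\mu_j}\ge k(x_*-1/c)-o_{\mathbb P}(1). \tag{16}$$

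*Step 4: a matching bound on $\mathbb E\Sigma_k$.* We first check that the $\mu_j$ are almost surely distinct once $2d+b\le N$. An eigenvector of the banded matrix $T$ with a given eigenvalue is determined by its first $b-1$ coordinates, so $\tau_d>\tau_{N-d+1}$. Mixing the $i$th and $(N+1-i)$th eigenvectors, for $i\le d$, then produces a compression with distinct eigenvalues. The discriminant of the compression is a rational function of $G$ that is not identically zero, so it is almost surely nonzero.

We now derive a loop (Schwinger–Dyson) inequality. Complete $U$ to a Haar orthogonal matrix $(U,U_2)$. Put $M=U^\top\bar TU$, $B=U_2^\top\bar TU$ and $M_2=U_2^\top\bar TU_2$. Rotating one column of $U$ with one column of $U_2$ by an angle $\theta$ preserves Haar measure. If $E$ is the corresponding $(N-d)\times d$ matrix unit, the rotation changes $M$ into
$$M(\theta)=M+\theta(E^\top B+B^\top E)+\theta^2\{E^\top M_2E-\tfrac12(E^\top EM+ME^\top E)\}+O(\theta^3).$$

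Let $\Phi$ denote the sum of the $k$ largest eigenvalues. The quotient
$$\{\Phi(M(\theta))+\Phi(M(-\theta))-2\Phi(M)\}/(2\theta^2)$$
has mean zero. For fixed $N$, it is bounded below by a constant, because $\Phi$ is convex and Lipschitz. By Fatou's lemma, its limit as $\theta\to0$ has nonpositive mean. By second-order eigenvalue perturbation, the sum of these limits over all $E$ is
$$\sum_{i\le k}\{\mathrm{tr}M_2-(N-d)\mu_i\}+\sum_{i\le k<j}\frac{\|r_i\|^2+\|r_j\|^2}{\mu_i-\mu_j}.$$
Since $\mathbb E\,\mathrm{tr}M_2=(N-d)/\ell$, we obtain
$$\mathbb E\Sigma_k\le(1-d/N)\sum_{i\le k}(\mathbb E\mu_i-1/\ell)\le k(x_*-1/c)+o(1).$$

As $\Sigma_k\ge0$, this bound and (16) force $\Sigma_k\to k(x_*-1/c)$. Every lower bound in Step 3 is therefore attained, which proves (10). The first bound in (15) remains true without the term $j=k+1$. That term must then vanish, so $d(\mu_k-\mu_{k+1})\to\infty$. $\square$

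We now add the factor directions. In the representation of Lemma A.3, put $q_j=V^\top r_j=C_N^\top\widetilde Y^\top r_j/\sqrt N$ and
$$\mathcal M(x)=V^\top\bar TV-xI+\sum_j\frac{q_jq_j^\top}{x-\mu_j}.$$
Let $\mathcal M_k(x)$ be the same matrix without the term $j=k$. Define
$$\mathcal L(x)=\{1/c+H(x)\}\Theta-xI=\frac{A\,m_1(g(x))/c-I}{g(x)},$$
which is read as $-xI$ when $c=\infty$. In particular, $\mathcal L(x_*)=(A/\alpha_*-I)/t_*$.

Let $\Delta_k=\min_{j\ne k}|\mu_k-\mu_j|$ and $\kappa_k=(\Delta_k/d)^{1/2}$. By Lemma A.4, $d\kappa_k\to\infty$ and $\kappa_k/\Delta_k\to0$. Call a random point $\hat x$ *$k$-admissible* if $\hat x\to x_*$ and, w.h.p., $\hat x\ge\mu_k-\kappa_k$. For $k\ge2$, we also require $\hat x\le\mu_k+\kappa_k$ w.h.p.

**Lemma A.5.** *(a) $J^\top\bar TJ\to\widetilde\Theta/c$. Also, $\mathcal M\to\mathcal L$ and $\mathcal M'\to\mathcal L'$ locally uniformly on $(x_*,\infty)$.*

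*(b) For fixed $k$, $\sqrt d\,q_k\Rightarrow N(0,t_*^{-2}\Theta)$.*

*(c) If $\hat x$ is $k$-admissible, then $\mathcal M_k(\hat x)\to\mathcal L(x_*)$, $d\min_{j\ne k}|\hat x-\mu_j|\to\infty$, and*
$$\sum_{j\ne k}\frac{\|q_j\|^2}{|\hat x-\mu_j|}=O_{\mathbb P}(1),\qquad \frac1N\sum_{j\ne k}\frac{\|Y^\top u_j\|^2}{|\hat x-\mu_j|}\to0 .$$

**Proof:** We have $\|\bar T^{1/2}P_{\mathcal G}\widetilde Y\|^2/N\le\mu_1\|P_{\mathcal G}\widetilde Y\|^2/N\to0$. The first claim thus follows from Lemma A.1(d).

By (5), $\|\nabla r_j\|\le(6\mu_1/\ell)^{1/2}+2\mu_1=O_{\mathbb P}(1)$ uniformly in $j$, so $N^{-1}\sum_j\|\nabla r_j\|^2\to0$. Condition on $\mathcal G$. Lemma A.1(a,b), (9) and (14) give $\widetilde Y^\top D_x\widetilde Y\to H(x)\widetilde\Theta$. Hence $\mathcal M(x)\to\mathcal L(x)$ for each $x>x_*$. The quadratic forms of $\mathcal M$ are convex on $(\mu_1,\infty)$, so the convergence is locally uniform and extends to derivatives.

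Part (b) follows from Lemma A.1(c), applied given $\mathcal G$, because $\rho_k\to t_*^{-2}$ and $\|r_k\|^2=N\rho_k/d\to\infty$.

For (c), admissibility gives $|\hat x-\mu_j|\ge(1-\kappa_k/\Delta_k)|\mu_k-\mu_j|$ for all $j\ne k$. This yields the claim about the minimum. By Lemma A.1(a),
$$\mathbb E(\|\widetilde Y^\top r_j\|^2/N\mid\mathcal G)\le C\rho_j/d,\qquad \mathbb E(\|Y^\top u_j\|^2\mid\mathcal G)\le C.$$
Together with (10), these give the two displayed bounds. They also show that the terms $j<k$ of $\mathcal M_k(\hat x)$ vanish.

For $j>k$ and fixed $x>x_*$, w.h.p.,
$$\frac1{x-\mu_j}\le\frac1{\hat x-\mu_j}\le\frac{1+o_{\mathbb P}(1)}{\mu_k-\mu_j}$$
uniformly in $j$. By (9) and (10),
$$\mathbb E\Big[\sum_{j>k}\frac{\|\widetilde Y^\top r_j\|^2}{N}\Big(\frac1{\mu_k-\mu_j}-\frac1{x-\mu_j}\Big)\,\Big|\,\mathcal G\Big]\le C\{H(x_*)-H(x)\}+o_{\mathbb P}(1).$$
Apply (a) and Markov's inequality, and let $x\downarrow x_*$. This gives $\mathcal M_k(\hat x)\to\mathcal L(x_*)$. $\square$

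### A.3 *Proofs of the results in Section 4*

**Proof of Proposition 4.3(b,c):** The eigenvalues of $\bar T|_{\mathcal S}$ are $\hat x_k=(1+\widehat\alpha_k)/\ell$. In the basis $(V,u_1,\dots,u_d)$, the matrix $\mathcal M(x)$ is a Schur complement of $\bar T|_{\mathcal S}-x$. By additivity of inertia, for $x\notin\{\mu_j\}$,
$$\#\{k:\hat x_k>x\}=\#\{j:\mu_j>x\}+\#\{\text{positive eigenvalues of }\mathcal M(x)\}. \tag{17}$$
For $x>x_*$, the $k$th diagonal entry of $\mathcal L(x)$ is negative if $k>K_*$, and has the sign of $x(t_k)-x$ if $k\le K_*$. Lemma A.5(a) and the interlacing bound $\hat x_k\ge\mu_k$ give $\hat x_k\to x(t_k)$ for $k\le K_*$, and $\hat x_k\to x_*$ otherwise. These are the stated limits.

For $c<\infty$, the inequality $m_1(t)>t$ shows that the limit of $\widehat\alpha_k$ exceeds $c/m_1(t_k)$. $\square$

**Proof of Theorem 4.1 for $c>0$:** Let $s$ be an eigenvector of fixed index, with eigenvalue $\widehat\alpha$ for $W|_{\mathcal S}$ and $\hat x$ for $\bar T|_{\mathcal S}$. We have just shown that $\widehat\alpha/\ell$ has a positive finite limit.

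By (5), $\|Ws\|\le(b\ell\hat x)^{1/2}+1=O_{\mathbb P}(\ell\sqrt{N/d})$. Since $\mathcal S^+\subset\mathcal G\oplus\mathrm{span}(J)$ and $\bar T\ge0$, Lemmas A.4 and A.5(a) give $\|P^+Ws\|=O_{\mathbb P}(\ell)$. Apply (6) to $w=Ws$, for which $Pw=\widehat\alpha s$. With $\bar a=Y^\top s/\sqrt N$, we find that $\widehat\zeta$ is a positive multiple of
$$f\{I+o_{\mathbb P}(1)\}\bar a+d^{-1/2}\|P_0s\|\,\eta_{(N)}+o_{\mathbb P}(d^{-1/2}), \tag{18}$$
and $\|P_0s\|^2=1-\|\bar a\|^2+o_{\mathbb P}(1)$.

It remains to study $\bar a$. It depends only on $(Y,\mathcal S)$ and the sign, so we may use Lemma A.3. Write $s=Va+\sum_j\pi_ju_j$. Then
$$\bar a=\{I+o_{\mathbb P}(1)\}a+N^{-1/2}\sum_j\pi_jY^\top u_j . \tag{19}$$

*Case (i).* The eigenvector equations are $\pi_j=q_j^\top a/(\hat x-\mu_j)$ and $\mathcal M(\hat x)a=0$. The kernel of $\mathcal L(x(t_k))$ is spanned by $e_k$, so $a/\|a\|\to e_k$ up to sign.

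The normalization of $s$ reads $-a^\top\mathcal M'(\hat x)a=1$. Since $-H'(x(t))=m_2(t)/\{c-m_2(t)\}$, we get $\|a\|^{-2}\to1+c\sigma_k^2$. The last term of (19) has norm at most $\|P_{\mathcal G}Y\|/\sqrt N\to0$. Hence $\bar a-a\to0$ and $\|P_0s\|^2/\|\bar a\|^2\to c\sigma_k^2$. Both assertions now follow from (18), because $(I-\Pi)f=0$ and $N/b\sim d/c$.

*Estimates for the other cases.* Suppose that $\hat x$ is $i$-admissible. The eigenvector equations give
$$\pi_j=\frac{q_j^\top a}{\hat x-\mu_j}\quad(j\ne i),\qquad \mathcal M_i(\hat x)a=-\pi_iq_i. \tag{20}$$
By Lemma A.5(c), and the Cauchy–Schwarz inequality applied in (19),
$$\sum_{j\ne i}\pi_j^2=o_{\mathbb P}(d)\|a\|^2,\qquad \bar a=a+o_{\mathbb P}(1)\|a\|+O_{\mathbb P}(N^{-1/2}). \tag{21}$$

*Case (iii).* Put $i=k-K_*$. The points $\mu_i\pm\kappa_i$ are $i$-admissible, and $\|q_i\|^2/\kappa_i\to0$. So $\mathcal M(\mu_i\pm\kappa_i)\to\mathcal L(x_*)$, which is nonsingular with $K_*$ positive eigenvalues. By (17), w.h.p., exactly $k-1$ eigenvalues exceed $\mu_i+\kappa_i$ and exactly $k$ exceed $\mu_i-\kappa_i$. Thus $\hat x_k$ is $i$-admissible.

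By (20), $a=O_{\mathbb P}(d^{-1/2})$, and then (21) gives $\pi_i^2\to1$. Lemma A.5(b) and our sign convention yield
$$\sqrt d\,\bar a\Rightarrow(I-A/\alpha_*)^{-1}\Theta^{1/2}\gamma,\qquad\gamma\sim N(0,I_K).$$
By Lemma A.2, this vector is asymptotically independent of $\eta_{(N)}$. Hence $\sqrt d$ times (18) converges in distribution to $Z$. Since $Z\neq0$ almost surely, the assertion follows. For $c=\infty$, the covariance of $Z$ is $\Gamma_\eta+f\Theta f^*=\Gamma$.

*Case (ii).* Here $k=K_*+1$. As above, $\mathcal M(\mu_1-\kappa_1)\to\mathcal L(x_*)$, which has $K_*$ positive eigenvalues. By (17), $\hat x_k>\mu_1-\kappa_1$ w.h.p. Since $\hat x_k\to x_*$, this eigenvalue is $1$-admissible.

The $k$th row of $\mathcal L(x_*)$ vanishes, so (20) gives $|\pi_1e_k^\top q_1|=o_{\mathbb P}(1)\|a\|$. The limit law of $\sqrt d\,e_k^\top q_1$ has no atom at zero, and hence $\pi_1^2=o_{\mathbb P}(d)\|a\|^2$. With (21), this gives $1=\|s\|^2=o_{\mathbb P}(d)\|a\|^2$, that is, $\sqrt d\,\|a\|\to\infty$.

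Returning to (20), we find $\mathcal L(x_*)a=o_{\mathbb P}(1)\|a\|$, so $a/\|a\|\to e_k$ up to sign. By (21), the same two conclusions hold for $\bar a$. The first term of (18) therefore dominates, which proves consistency. $\square$

**Proof of Theorem 4.1 for $c=0$ and of Proposition 4.3(a):** Let $G$ be standard Gaussian with at most $p$ columns, and let $D$ be symmetric. Bernstein's inequality for weighted chi-squared sums, with a $1/4$-net of the sphere, gives w.h.p.
$$\|G^\top DG-(\mathrm{tr}D)I\|\le C(\sqrt p\,\|D\|_F+p\|D\|). \tag{22}$$

Put $Q=Y(Y^\top Y)^{-1/2}$ and $\mathcal V=\mathcal S^+\cap Y^\perp$. By Lemma A.1(d), $Q^\top WQ\to A$ and $Q^\top W^2Q/b\to\frac23\Theta$. Given $Y$ and $\dim\mathcal V$, which is at most $p$, the subspace $\mathcal V$ is uniform in $Y^\perp$.

The matrix $W|_{Y^\perp}$ has norm at most $b$, squared Frobenius norm at most $Nb$, and trace $-\mathrm{tr}(Q^\top WQ)=O_{\mathbb P}(1)$. So (22) gives $\|W|_{\mathcal V}\|=O_{\mathbb P}(\sqrt\ell)$. Also,
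$$\mathbb E(\|P_{\mathcal V}WQ\|_F^2\mid Y)\le p\|WQ\|_F^2/(N-K)=O_{\mathbb P}(\ell).$$
Together, these bounds give
$$\|P^+WP_{\mathcal V}\|=O_{\mathbb P}(\sqrt\ell). \tag{23}$$
Since $\|(I-P)Q\|\to0$, it follows that $\|PWP-QAQ^\top\|\to0$. Thus, for $k\le K$, we have $\widehat\alpha_k\to\alpha_k$ and $s_k=Qa+s'$, where $a\to e_k$ up to sign, $s'\in\mathcal V$ and $\|s'\|\to0$.

By (23) and (5), $\|P^+Ws'\|=o_{\mathbb P}(\sqrt\ell)$ and
$$\|Ws'\|\le(b\,s'^\top Ts')^{1/2}+\|s'\|=o_{\mathbb P}(\sqrt b).$$
Applying (6) to $Ws'$, we obtain
$$N^{-1/2}\mathbf X^*Ws_k=f\{Aa+o_{\mathbb P}(1)\}+N^{-1/2}\mathbf E^*WQa+o_{\mathbb P}(\sqrt{b/N}).$$
Given $Y$, the function $b^{-1/2}\mathbf E^*WQe_j$ is centered Gaussian with covariance $(\|WQe_j\|^2/b)\Gamma_\eta$, which tends to $\frac23(1+\alpha_j)\Gamma_\eta$. This proves Theorem 4.1(i).

Let $k>K$. Since $\mathcal S_0\subset\mathcal V$, interlacing and (23) give $\widehat\alpha_k\le O_{\mathbb P}(\sqrt\ell)$. For the lower bound, Lemma A.3 and interlacing reduce the problem to the $k$th largest eigenvalue $\lambda_k(M)$ of $M=G^\top WG/N$, where $G$ is $N\times d$.

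By (22), $\|M\|\le C\sqrt\ell$ w.h.p., and $\mathbb E(\mathrm{tr}M)^2=O(\ell)$. The off-diagonal entries of $M$ have variance $\|W\|_F^2/N^2\sim2b/(3N)$ and bounded kurtosis, and entries with disjoint index pairs are independent. By Chebyshev's inequality, $\mathrm{tr}M^2\ge d\ell/2$ w.h.p.

The positive eigenvalues of $M$ therefore sum to at least
$$\tfrac12(\mathrm{tr}M^2/\|M\|+\mathrm{tr}M)\ge d\sqrt\ell/(5C)\quad\text{w.h.p.}$$
Their sum is also at most $kC\sqrt\ell+d\max\{\lambda_k(M),0\}$. Hence $\lambda_k(M)\ge\sqrt\ell/(6C)$ w.h.p. $\square$

**Proof of Corollary 4.2:** If $c\le c_*$, Theorem 4.1(i,ii) shows that $\widehat\zeta_1,\dots,\widehat\zeta_K$ converge, up to sign, to a basis of $\mathcal H_F$. In the other case, Theorem 4.1(iii) gives
$$\|\widehat\Pi-\Pi\|\ge\|(I-\Pi)\widehat\zeta_K\|\Rightarrow\|(I-\Pi)\varepsilon_0\|/\|Z\| ,$$
and the limit is almost surely positive. $\square$

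**Proof of Corollary 4.4:** Use Proposition 4.3. If $c=0$, the ratio at $i=K$ tends to zero, and the other ratios are bounded away from zero in probability. If $c>0$ and $K_*\ge1$, then $c<\infty$. The ratios at $i>K_*$ tend to one, and the ratio at $i=K_*$ has a limit smaller than one. $\square$

**Proof of Proposition 4.5:** Condition on the factors, and let $\mathcal B\subset\mathbb R^N$ be a $K$-dimensional subspace containing their trajectories. The law of $\mathcal S$ is invariant under rotations of $\mathcal B^\perp$. Choose $\mathcal S'$ uniformly among the $(p-K)$-dimensional subspaces of $\mathcal S\cap\mathcal B^\perp$. Then $\mathcal S'$ is uniform in $\mathcal B^\perp$.

By interlacing, $\widehat\alpha_{K+1}\le\lambda_{\max}(W|_{\mathcal S'})$, and the $i$th eigenvalue of $W|_{\mathcal B^\perp}$ is at most $\omega_i$. So $\widehat\alpha_{K+1}$ is stochastically dominated by the variable that defines $l_K$. Hence
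$$\mathbb P(\widetilde K>K)\le\mathbb P(\widehat\alpha_{K+1}>l_K)\le\vartheta .$$

For the second assertion, we may assume $c<\infty$. Apply (12), which holds for all $c$, in dimensions $(N-k,p-k)$ with $D=\mathrm{diag}(\tau_1,\dots,\tau_{N-k})$. For fixed $k$ and every $t\in(0,1)$, this gives
$$\limsup l_k\le\{c+m_1(t)\}/t-1 .$$
Take $t=t_*$ if $c>0$, and let $t\downarrow0$ if $c=0$. By Proposition 4.3, $\widehat\alpha_{k+1}>l_k$ w.h.p. for every $k<K_*$. $\square$
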